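# On the Width of the Pooling Layer in Factored Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many networks add before they decide. Several encoders each see part of the input, their outputs are summed, and a decoder reads the sum. This paper determines how many channels the sum needs for the network to approximate every continuous function. For every pattern of overlap among the encoders, and for inputs made of blocks of two sizes, we find this number up to a factor that depends only on the number of blocks.

The answer is often a fractional power of the input dimension. For an action-value function factored over a coordination hypergraph, with an $m$-dimensional state and $d$-dimensional actions, it is $\Theta(d+m^{1-1/\rho^*})$, where $\rho^*>1$ is the fractional edge cover number. For position-dependent encoders on the windows of an $L\times L$ image, with windows $g\ge1$ pixels short of the full side, it is $\Theta(gL+L^{3/2})$.

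## 1 Introduction

Set networks, factored value functions and networks with global average pooling share one design. They compute

$$
x\longmapsto \psi\Big(\sum_{S\in\mathcal H}\phi_S(x_S)\Big),\qquad \phi_S(x_S)\in\mathbb R^N,
$$

where the encoder $\phi_S$ sees only its receptive field $S$. Everything the decoder $\psi$ learns passes through $N$ numbers. How large must $N$ be for the model to be universal?

Two cases are easy. If some encoder sees the whole input, one channel suffices. If $N$ equals the input dimension, the encoders can forward the input unchanged. The difficulty lies in between, because the encoders may adapt to the target and need not preserve the input.

Wagstaff et al. (2022) raised the question for encoders that see overlapping tuples of set elements. Syed, Nambiar and Siegel (2026) proved a lower bound in that setting. They also observed that the known nontrivial constructions all use encoders independent of the target, and so cannot go below the input dimension. To our knowledge, matching bounds for general patterns of overlap were not known. We supply them.

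#### Terminology Note

By *width* we always mean the number $N$ of pooled channels. Encoders and decoders are arbitrary continuous maps or, equivalently for uniform approximation, multilayer perceptrons of unrestricted size. Different encoders need not share weights.

### 1.1 An Example

Two agents observe a state $s\in[-1,1]^{K\times K}$ of dimension $m=K^2$. One chooses a row $a$, the other chooses a column $b$, and the payoff is $s_{ab}$. The model is $\psi(\phi_1(s,a)+\phi_2(s,b))$.

**Forward everything.** Sending the state and both actions takes $m+2$ channels.

**Forward one row.** Sending row $a$ and the index $b$ takes $\sqrt m+1$ channels.

**Use much less.** If $N<\sqrt m/2$, the Borsuk–Ulam theorem gives a state on the boundary of the cube that neither encoder distinguishes from its negative, whatever the actions. Some entry of that state is $\pm1$, so the model errs by at least $1$.

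Forwarding a row appears to rely on this particular payoff and on the small number of actions. We show that $O(\sqrt m)$ channels suffice for *every* continuous payoff, even when each action ranges over an interval.

### 1.2 The Main Result

> **Width Theorem (informal).** Suppose the input consists of large blocks of dimension $m$ and small blocks of dimension $d$, and no encoder sees all of them. Then the least universal width has order $d+m^\theta$, where $\theta$ is computed from the receptive fields by linear programming. If some small block is never seen together with all the large ones, a term $\sqrt{dm}$ must be added.

### 1.3 Paper Organization

Section 2 reviews earlier work and Section 3 lists the contributions. Section 4 defines the model and the exponent. Section 5 states and proves the theorem. Section 6 applies it to two architectures. Section 7 discusses its limits and Section 8 concludes.

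## 2 Related Work

### 2.1 Latent Dimension of Set Functions

Deep Sets (Zaheer et al., 2017) pool single elements, and Janossy pooling (Murphy et al., 2019) pools $k$-tuples. Wagstaff et al. (2022) showed that Deep Sets on $n$ real numbers need exactly $n$ channels. For $n$ points in $\mathbb R^d$, width $2nd+1$ suffices (Dym and Gortler, 2025).

The closest work is that of Syed et al. (2026), who prove a lower bound of order $(d(n-k))^{1/k}$ for fixed arity $k$. They use a grid on $k$ points to label regions of a sphere in the remaining points, and then apply finite differences and the Borsuk–Ulam theorem. Proposition 4 extends their argument to arbitrary receptive fields and to products of spheres. Our upper bound shows that their exponent $1/k$ is exact for the block structure their argument uses.

### 2.2 Factored Value Functions and Global Pooling

Coordination graphs (Guestrin et al., 2002; Böhmer et al., 2020) and value decomposition (Sunehag et al., 2018) sum scalar utilities. Action hypergraph networks (Tavakoli et al., 2021) also allow a general mixing function. We ask how many outputs the utilities need for such a mixer to be universal. Global average pooling (Lin et al., 2014) raises the same question for image windows.

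### 2.3 Mathematical Tools

A top-order mixed difference cancels every term that omits a variable. This classical identity is used by Syed et al. (2026) for pooled encoders and by Karpowicz (2025) for budget-balanced transfers. We combine it with the Borsuk–Ulam theorem for products of spheres (Fadell and Husseini, 1988; Ramos, 1996).

The upper bound uses staggered grids in the manner of Kolmogorov (1957) and Ostrand (1965), a dimension count like that of Dym and Gortler (2025), and the box theorem of Bollobás and Thomason (1995). The fractional edge cover number enters for the same reason that it controls the size of database joins (Atserias et al., 2013). Fractional powers also appear in lower bounds for simultaneous messages (Babai et al., 2003), where cost is measured in bits.

## 3 Main Contributions

**A classification.** Theorem 2 gives the order of the least universal width for every family of receptive fields on blocks of two sizes.

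**Universality far below the input dimension.** Our encoders either reveal the input approximately or confine the small blocks to a short list, on which the target is interpolated. Up to constant factors, this construction is optimal whenever forwarding the input is not.

**Matching obstructions.** Below each of our lower bounds, some target with values in $[-1,1]$ forces error at least $1$. The constant zero does as well.

**Two architectures.** We obtain tight bounds for every coordination hypergraph, with continuous or discrete actions, and for every window size in any fixed spatial dimension.

## 4 Theoretical Framework

### 4.1 Pooled Networks

Let $V=\{1,\dots,n\}$ index the blocks, and let $X=\prod_jX_j$ with $X_j=[-1,1]^{d_j}$. Let $\mathcal H$ be a family of subsets of $V$, called *fields*, whose union is $V$. Write

$$
\mathcal H_F=\{S\in\mathcal H:F\subseteq S\},\qquad \mathcal H_i=\mathcal H_{\{i\}}.
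$$

A set $F$ is *seen* if $\mathcal H_F\neq\emptyset$.

**Definition (Universal width).** A *pooled encoder* of width $N$ is a map $\Phi(x)=\sum_{S\in\mathcal H}\phi_S(x_S)$, with each $\phi_S$ continuous and $\mathbb R^N$-valued. The *universal width* $W$ is the least $N$ for which the maps $\psi\circ\Phi$, with $\psi:\mathbb R^N\to\mathbb R$ continuous, are uniformly dense in $C(X)$.

Encoders may write to disjoint channels, so $W\le\sum_jd_j$. For the same reason, replacing summation by concatenation changes the least total width by a factor of at most $|\mathcal H|$.

Freezing input coordinates or enlarging fields cannot increase $W$. Fields that become equal after freezing merge into one.

### 4.2 Collisions

If $\Phi(x)=\Phi(x')$ while $f(x)=1$ and $f(x')=-1$, then every decoder errs by at least $1$. Collisions between different target values are the only obstacle to approximation.

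**Lemma 1.** *Let $f\in C(X)$ and $\varepsilon>0$. If $\Phi(x)=\Phi(x')$ implies $|f(x)-f(x')|\le2\varepsilon$, then some continuous $\psi$ satisfies $\|f-\psi\circ\Phi\|_\infty\le3\varepsilon$.*

*Proof.* By compactness there is $\delta>0$ such that $\|\Phi(x)-\Phi(x')\|<\delta$ implies $|f(x)-f(x')|<3\varepsilon$. Cover $\Phi(X)$ by finitely many open $\delta$-balls with centers $\Phi(x^l)$. Take a subordinate partition of unity $(\beta_l)$ and put $\psi=\sum_lf(x^l)\beta_l$. Extend $\psi$ to $\mathbb R^N$ by the Tietze theorem. ∎

### 4.3 The Exponent

Split $V$ into a nonempty set $B$ of *large* blocks of dimension $m$ and a set $I$ of *small* blocks of dimension $d$, where $1\le d\le m$. For $\alpha\in[0,\infty)^I$ write $\alpha(S)=\sum_{j\in S\cap I}\alpha_j$.

**Definition (Pooling exponent).** If $B$ is unseen, set $\gamma=\infty$. Otherwise set

$$
\gamma=\max_{i\in B}\ \sup\Big\{\alpha(I)-\max_{S\in\mathcal H_B}\alpha(S)\ :\ \alpha\ge0,\ \ \alpha(S)\le1\text{ for all }S\in\mathcal H_i\Big\}.
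$$

The *pooling exponent* is $\theta=\gamma/(1+\gamma)$, with $\theta=1$ when $\gamma=\infty$.

Each supremum is a linear program. We have $\gamma=\infty$ exactly when $B$ is unseen or some pair $\{i,j\}$ with $i\in B$ and $j\in I$ is unseen. An unseen pair lets $\alpha_j$ grow freely. If all such pairs are seen, every feasible $\alpha$ lies in $[0,1]^I$ and the supremum is attained.

## 5 The Width Theorem

We write $\asymp_n$, $\lesssim_n$ and $\gtrsim_n$ for comparisons up to positive factors depending only on $n$. Note that $|\mathcal H|\le2^n$.

**Theorem 2 (Width Theorem).** *If $V\in\mathcal H$, then $W=1$. Otherwise*

$$
W\asymp_n
\begin{cases}
d+m^\theta,&\text{if } B\cup\{j\}\text{ is seen for every }j\in I,\\[2pt]
d+m^\theta+\sqrt{dm},&\text{otherwise.}
\end{cases}
$$

For example, take three blocks and let the fields be the three pairs. Dimensions $(m,d,d)$ give $W\asymp d+\sqrt m$, while dimensions $(m,m,d)$ give $W\asymp\sqrt{dm}$.

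The case $V\in\mathcal H$ is immediate, so assume $V\notin\mathcal H$. Proofs I and II establish the lower bounds, and Proof III establishes the upper bound.

### 5.1 Proof I: Collisions on a Grid

We use the following standard form of the Borsuk–Ulam theorem (Fadell and Husseini, 1988; Ramos, 1996).

**Lemma 3.** *Consider finitely many continuous real functions on $\mathbb S^{n_0}\times\dots\times\mathbb S^{n_k}$, where $n_l\ge0$. Suppose each function is even or odd in each factor, and odd in at least one. Assign it to the last factor in which it is odd. If factor $l$ receives at most $n_l$ functions for every $l$, then the functions have a common zero.*

*Proof.* The functions define a section of a sum of line bundles over $\prod_l\mathbb{RP}^{n_l}$. The top Stiefel–Whitney class of this bundle lies in $\mathbb F_2[t_0,\dots,t_k]/(t_l^{n_l+1})$. It is a product of linear forms, one for each function, namely the sum of the $t_l$ in which that function is odd.

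In the lexicographic order with $t_k>\dots>t_0$, the leading monomial of this product has exponent at most $n_l$ in each $t_l$. The class is therefore nonzero, and the section vanishes somewhere. ∎

**A common construction.** Fix a set of blocks $F=\{i,j_1,\dots,j_k\}$ and put $m_F=\min_{j\in F}d_j$. Let $p,q$ be positive integers with

$$
p+k2^kq\le m_F. \tag{1}
$$

For $w\in\mathbb S^{p-1}$ and $u=(u_1,\dots,u_k)\in(\mathbb S^{2^kq})^k$, define

$$
\iota(w,u)=\Big(\frac{w*u_1*\dots*u_k}{\|w*u_1*\dots*u_k\|_2},\ u_1,\dots,u_k\Big).
$$

Here $*$ is convolution, that is, multiplication of polynomials. The convolution is nonzero and has $p+k2^kq$ entries. After padding with zeros, (1) lets us regard $\iota(w,u)$ as a point of $X_i\times X_{j_1}\times\dots\times X_{j_k}$. Multiplication by a nonzero polynomial is injective, so $\iota$ is a homeomorphism onto its compact image.

Let $\Phi$ be a pooled encoder and let $a$ be a value of the blocks outside $F$. For $J\subseteq\{1,\dots,k\}$ put

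$$
\Delta(w,u;a)=\Phi(\iota(w,u),a)-\Phi(\iota(-w,u),a),
$$

$$
\Delta_J(w,u;a)=\sum_{\epsilon\in\{\pm1\}^k}\Big(\prod_{l\in J}\epsilon_l\Big)\,\Delta(w,\epsilon_1u_1,\dots,\epsilon_ku_k;a).
$$

These maps have three properties.

**(a)** We have $\Delta=2^{-k}\sum_J\Delta_J$. Each $\Delta_J$ is odd in $w$, odd in $u_l$ for $l\in J$, and even in the other $u_l$.

**(b)** Only fields in $\mathcal H_i$ contribute to $\Delta_J$. Indeed, $\iota(w,u)$ and $\iota(-w,u)$ differ only in block $i$.

**(c)** Only fields in $\mathcal H_F$ contribute to $\Delta_\emptyset$. Indeed, with $y=\iota(w,u)$, multilinearity of convolution gives

$$
\Delta_\emptyset(w,u;a)=\sum_{\sigma\in\{\pm1\}^F}\Big(\prod_{j\in F}\sigma_j\Big)\,\Phi\big((\sigma_jy_j)_{j\in F},a\big).
$$

This is the top-order mixed difference over $F$, and it cancels any encoder that misses a block of $F$.

By Lemma 3, we can solve the following equations simultaneously:

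- $p-1$ scalar equations that are odd in $w$ and even in every $u_l$;
- for each nonempty $J$, a further $q$ scalar equations that have the parities of $\Delta_J$ in the $u_l$ and either parity in $w$.

**Proposition 4.** *Choose positive integers $K_j$ for $j\notin F$, and put*

$$
P=\prod_{j\notin F}K_j,\qquad R_i=\sum_{S\in\mathcal H_i}\ \prod_{j\in S\setminus F}K_j,\qquad R_F=\sum_{S\in\mathcal H_F}\ \prod_{j\in S\setminus F}K_j.
$$

*Then, with $P/0=\infty$,*

$$
W\ge\min\Big\{\frac P{R_F},\ \frac{m_F}{(1+k2^k)R_i}\Big\}.
$$

*Proof.* Let $N$ be a positive integer smaller than both quantities. Put $p=NR_F+1$ and $q=NR_i$. Then $p\le P$, and (1) holds because $R_F\le R_i$.

Choose $K_j$ points in each block $j\notin F$. Let $A$ be their product grid, and pick distinct $a^1,\dots,a^p\in A$. Define

$$
f(\iota(w,u),a^b)=w_b/\|w\|_\infty\qquad(1\le b\le p),
$$

and extend $f$ to a continuous map $X\to[-1,1]$.

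Take any pooled encoder of width $N$. By (b), each coordinate of $a\mapsto\Delta_J(w,u;a)$ lies in a fixed space of functions on $A$ of dimension at most $R_i$. Expanding in a basis of that space, we see that $\Delta_J$ vanishes on $A$ once at most $NR_i=q$ scalar equations hold. By (c), $\Delta_\emptyset$ needs at most $NR_F=p-1$ equations. All these equations have the parities in (a).

Hence some $(w,u)$ satisfies $\Delta(w,u;a)=0$ for every $a\in A$. Choose $b$ with $|w_b|=\|w\|_\infty$. The inputs $(\iota(\pm w,u),a^b)$ collide, and their target values are $1$ and $-1$. So width $N$ is not universal. ∎

We now derive the first two terms of the theorem.

**The term $d$.** Take $F=V$. Then $R_F=0$ and $R_i\le2^n$, so $W\gtrsim_nd$.

**The term $m^\theta$ when $\gamma=\infty$.** Take $F=B$. If $B$ is unseen, take every $K_j=1$. If a pair $\{i,j\}$ is unseen, take $K_j=m$ and all other grid sizes equal to $1$. In both cases $R_i\le2^n$ and $P/R_F\ge m/2^n$. Hence $W\gtrsim_nm$.

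**The term $m^\theta$ when $\gamma<\infty$.** Take $F=B$, let $i$ and $\alpha$ attain $\gamma$, and put $K_j=\lceil m^{(1-\theta)\alpha_j}\rceil$. Then

$$
R_i\le4^nm^{1-\theta},\qquad P/R_F\ge4^{-n}m^{(1-\theta)\gamma}=4^{-n}m^\theta.
$$

Hence $W\gtrsim_nm^\theta$.

### 5.2 Proof II: Collisions on Spheres

Each grid point above tests one coordinate of $w$. A small block that is never seen with $B$ can test $d$ coordinates at a time.

**Proposition 5.** *If $B\cup\{j\}$ is unseen for some $j\in I$, then $W+d>2^{-n}\sqrt{dm}$.*

*Proof.* Suppose $N+d\le2^{-n}\sqrt{dm}$. Take $F=B$ and put

$$
K=\lfloor N/d\rfloor+1,\qquad p=Kd,\qquad q=2NK.
$$

Then $N\le p-1$. Condition (1) holds because

$$
p+k2^kq\le(1+k2^{k+1})\frac{(N+d)^2}d\le4^n\frac{(N+d)^2}d\le m.
$$

Freeze all small blocks other than $j$. Choose embeddings $z_1,\dots,z_K:\mathbb S^{d-1}\to X_j$ with disjoint images. Write $w=(w_1,\dots,w_K)$ with $w_b\in\mathbb R^d$, and define

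$$
f(\iota(w,u),z_b(v))=\frac{\langle w_b,v\rangle}{\max_{b'}\|w_{b'}\|_2}.
$$

Extend $f$ continuously with values in $[-1,1]$.

Take any pooled encoder of width $N$. No field in $\mathcal H_B$ contains $j$, so by (c) the map $\Delta_\emptyset$ does not depend on block $j$. Its vanishing therefore costs only $N\le p-1$ equations.

For each nonempty $J$ and each $b$, put $v_b=w_b/\|w_b\|_2$ and consider

$$
h^\pm_{J,b}(w,u)=\|w_b\|_2\,\Big(\Delta_J(w,u;z_b(v_b))\pm\Delta_J(w,u;z_b(-v_b))\Big),
$$

with value zero when $w_b=0$. These maps are continuous because $\Delta_J$ is bounded. They have the parities of $\Delta_J$ in the $u_l$. In $w$, the map $h^+_{J,b}$ is odd and $h^-_{J,b}$ is even. For each $J$ they contribute $2NK=q$ scalar equations.

So all the equations have a common solution $(w,u)$. Choose $b$ maximizing $\|w_b\|_2$. Then $\Delta_J(w,u;z_b(v_b))=0$ for every $J$. By (a), the inputs $(\iota(\pm w,u),z_b(v_b))$ collide, and their target values are $\pm1$. ∎

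Since $W\gtrsim_nd$, Proposition 5 gives $W\gtrsim_n\sqrt{dm}$. This completes the lower bounds.

### 5.3 Proof III: Locate or Interpolate

If $\gamma=\infty$, forwarding the input gives $W\le nm$. Assume therefore that $\gamma<\infty$. Then $\mathcal H_B$ is nonempty, and $\mathcal H_i$ covers $I$ for each $i\in B$.

Write inputs as $(y,a)$, with $y$ the large blocks and $a$ the small ones. Let $a_S$ denote the restriction of $a$ to $S\cap I$. Distances are in the maximum norm.

#### Step 1: Locating a large block

A continuous map with few channels cannot always locate a high-dimensional point. We can, however, make its failures depend on a second argument, so that each point fails for only a short list of values of that argument.

**Lemma 6.** *Let $1\le c\le m$ and $D\ge0$ be integers, and let $0<\eta<1$. There is a continuous map $E:[-1,1]^m\times[-1,1]^D\to\mathbb R^{2(c+D)}$ such that:*

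1. *if $E(s,z)=E(s',z)\ne0$, then $\|s-s'\|\le\eta$;*
2. *for every $s$, the set $\{z:E(s,z)=0\}$ is covered by $\lfloor m/c\rfloor$ closed $\eta$-balls.*

*Proof.* A *mesh* is a finite set $G\subset(-1,1)$ that cuts $[-1,1]$ into intervals of length at most $\eta$. For a point $x$ of a cube, let $\delta_G(x)=\min_l\operatorname{dist}(x_l,G)$, with $\delta_G=1$ in dimension zero. The *cells* of $G$ are the connected components of $\{\delta_G>0\}$. They are finite in number and have diameter at most $\eta$.

Choose pairwise disjoint meshes $G_1,\dots,G_{c+D}$. For every pair $(t,C)$, where $C$ is a cell of $G_t$ in $[-1,1]^D$, choose a further mesh $G_{t,C}$. Make these meshes pairwise disjoint as well, and number the cells of each in $[-1,1]^m$.

If $z\in C$ and $s$ lies in cell number $\ell$ of $G_{t,C}$, put

$$
E_t(s,z)=\delta_{G_t}(z)\,\delta_{G_{t,C}}(s)\,(1,\ell)\in\mathbb R^2.
$$

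Elsewhere put $E_t=0$. Each piece tends to zero at its relative boundary, so $E=(E_t)_t$ is continuous. Given $z$, a nonzero value of $E_t$ determines the cell of $s$. This proves the first claim.

Now fix $s$, and call $(t,C)$ *marked* if some coordinate of $s$ lies in $G_{t,C}$. The meshes are disjoint, so at most $m$ pairs are marked.

Suppose $E(s,z)=0$. Each coordinate of $z$ lies in at most one $G_t$, so $z$ lies in a cell $C$ of $G_t$ for at least $c$ values of $t$. All these pairs $(t,C)$ are marked. Points more than $\eta$ apart share no cell. Hence at most $m/c$ zeros of $E(s,\cdot)$ can be pairwise more than $\eta$ apart. A maximal such set provides the centers of the required cover. ∎

#### Step 2: Interpolating on a list

Fix an integer $1\le c\le m$ and put $M=\lfloor m/c\rfloor$. A *table* is a finite nonempty set $T\subset\prod_{j\in I}X_j$. Write $T_S=\{a_S:a\in T\}$ and $T_j=T_{\{j\}}$.

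Call $T$ *admissible* if, for some $i\in B$, we have $|T_S|\le M$ for all $S\in\mathcal H_i$. Since $\mathcal H_i$ covers $I$, this implies $|T_j|\le M$ and $|T|\le M^n$.

Let $r$ be an integer such that every admissible table satisfies

$$
|T|+d\sum_{j\in I}|T_j|\ \le\ r\sum_{S\in\mathcal H_B}|T_S|. \tag{2}
$$

We choose $c$ and $r$ in Step 4.

**Lemma 7.** *There are polynomial maps $\lambda_S:\mathbb R^{d|I|}\to\mathbb R^r$, for $S\in\mathcal H_B$, such that every real function on every admissible table has the form*

$$
a\longmapsto\sum_{S\in\mathcal H_B}\langle\lambda_S(a),g_S(a_S)\rangle \tag{3}
$$

*for some continuous $\mathbb R^r$-valued maps $g_S$.*

*Proof.* Let $\Lambda$ be the vector space of tuples $(\lambda_S)$ of polynomial maps of degree at most $M^n$. Their values on an admissible table can be prescribed arbitrarily. So can the values of $g_S$ on the finite set $T_S$.

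If the functions (3) do not fill $\mathbb R^T$, then some nonzero $\mu:T\to\mathbb R$ annihilates them. Equivalently,

$$
\sum_{a\in T:\ a_S=z}\mu(a)\lambda_S(a)=0\qquad\text{for all }S\in\mathcal H_B,\ z\in T_S. \tag{4}
$$

Nonempty subsets of admissible tables are admissible. We may therefore assume that $\mu$ is nowhere zero, and normalize one of its values to $1$.

Enumerate the points of $T$ and record which of them agree in each block. There are finitely many such patterns. Within one pattern, the pairs $(T,\mu)$ form a semialgebraic set of dimension at most $d\sum_j|T_j|+|T|-1$.

For fixed $(T,\mu)$, the system (4) consists of $r\sum_{S\in\mathcal H_B}|T_S|$ linear conditions on $\lambda$. They are independent, because they involve disjoint sets of freely prescribable values with nonzero coefficients.

By (2), the semialgebraic set of triples $(T,\mu,\lambda)$ satisfying (4) has dimension less than $\dim\Lambda$. So does its projection to $\Lambda$. Choose $\lambda$ outside these finitely many projections. ∎

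Fix such a $\lambda$, a target $f\in C(X)$ and $\varepsilon>0$. The next lemma passes from finite lists to unions of small balls.

**Lemma 8.** *For all sufficiently small $\eta>0$ the following holds. Let $i\in B$ and $y$ be arbitrary, and let $L_S$, for $S\in\mathcal H_i$, be sets of values of $a_S$, each covered by $M$ closed $\eta$-balls. Then some function of the form (3) differs from $f(y,a)$ by less than $\varepsilon$ at every $a$ with $a_S\in L_S$ for all $S\in\mathcal H_i$.*

*Proof.* Suppose there are counterexamples with $\eta_t\to0$. Pass to a subsequence along which $i$ is constant, $y_t\to y$, and all ball centers converge.

Let $T$ consist of the points $a$ such that, for each $S\in\mathcal H_i$, the value $a_S$ is one of the $M$ limiting centers. Then $T$ is empty or admissible. By Lemma 7, some function $h$ of the form (3) equals $f(y,\cdot)$ on $T$.

The $t$-th counterexample provides a point $a_t$, with projections in its lists, such that $|f(y_t,a_t)-h(a_t)|\ge\varepsilon$. Any limit point $a$ of this sequence lies in $T$ and satisfies $|f(y,a)-h(a)|\ge\varepsilon$. This is a contradiction. ∎

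#### Step 3: Assembling the encoder

**Proposition 9.** *If (2) holds for all admissible tables, then $W\le nd+n|\mathcal H|(2c+2nd+r)$.*

*Proof.* Take $\eta$ small enough for Lemma 8, and such that $\|y-y'\|\le\eta$ implies $|f(y,a)-f(y',a)|\le\varepsilon$.

For $i\in B$ and $S\in\mathcal H_i$, let $E_{i,S}(y_i,a_S)$ be the map from Lemma 6 with $D=d|S\cap I|$. Define the compact set on which block $i$ is not located:

$$
Z_i=\{(y,a):E_{i,S}(y_i,a_S)=0\text{ for all }S\in\mathcal H_i\}.
$$

For each $y$, Lemmas 6 and 8 give maps $g^y_S$ for which (3) has error less than $\varepsilon$ on the slice of $Z_i$ over $y$. The set of $y'$ over which these same maps fail is the projection of a compact set, and it omits $y$. So they work on a neighborhood of $y$.

Take a finite cover by such neighborhoods, of points $y^l$, and a subordinate partition of unity $(\beta_l)$. Define

$$
g_{i,S}(y,a_S)=\sum_l\beta_l(y)\,g_S^{y^l}(a_S)\qquad(S\in\mathcal H_B).
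$$

This depends only on the field $S$, because $B\subseteq S$. The expression (3) is linear in $g$, so

$$
\Big|f(y,a)-\sum_{S\in\mathcal H_B}\langle\lambda_S(a),g_{i,S}(y,a_S)\rangle\Big|<\varepsilon\qquad\text{on }Z_i. \tag{5}
$$

Let $\Phi$ carry, on disjoint channels, the vector $a$, all the $E_{i,S}$ and all the $g_{i,S}$. This is a pooled encoder of at most the stated width.

Two colliding inputs have the same $a$, so write them as $(y,a)$ and $(y',a)$. There are two cases.

- If $(y,a)\in Z_i$ for some $i$, then also $(y',a)\in Z_i$. By (5), both target values are within $\varepsilon$ of the same number.
- Otherwise, for each $i\in B$ some $E_{i,S}$ is nonzero. Lemma 6 then gives $\|y-y'\|\le\eta$.

In both cases the target values differ by at most $2\varepsilon$. Lemma 1 finishes the proof. ∎

#### Step 4: Counting the channels

It remains to bound the size of admissible tables. We use the box theorem of Bollobás and Thomason (1995), with its short entropy proof.

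**Lemma 10.** *For every table $T$ there are real numbers $1\le K_j\le|T_j|$ with $\prod_{j\in I}K_j=|T|$ and $\prod_{j\in S\cap I}K_j\le|T_S|$ for every $S$.*

*Proof.* Let $a$ be uniform on $T$, and put $\log K_j=H(a_j\mid a_l:l\in I,\ l<j)$. The chain rule gives the equality. Conditioning only on the earlier coordinates in $S$ cannot decrease a term, so $\sum_{j\in S\cap I}\log K_j\le H(a_S)\le\log|T_S|$. ∎

Let $T$ be admissible. If $M>1$, the vector $\alpha_j=\log K_j/\log M$ is feasible in the definition of $\gamma$. Therefore

$$
|T|\le M^\gamma\max_{S\in\mathcal H_B}|T_S|.
$$

If $M=1$, then $|T|=1$ and the same bound holds.

Suppose every $B\cup\{j\}$ is seen. Then $|T_j|\le\max_{S\in\mathcal H_B}|T_S|$, so (2) holds with $r=\lceil M^\gamma\rceil+nd$. Take $c=\lceil m^\theta\rceil$. Then $M^\gamma\le m^{(1-\theta)\gamma}=m^\theta$, and Proposition 9 gives $W\lesssim_nd+m^\theta$.

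In the remaining case $|T_j|\le M$, so (2) holds with $r=\lceil M^\gamma\rceil+ndM$. Take $c=\lceil\max\{m^\theta,\sqrt{dm}\}\rceil\le m$. Then $M^\gamma\le m^\theta$ and $dM\le\sqrt{dm}$, so $W\lesssim_nd+m^\theta+\sqrt{dm}$.

This completes the proof of Theorem 2. ∎

## 6 The Width Theorem in Concrete Architectures

### 6.1 Factored Action-Value Functions

Let $\mathcal G$ be a hypergraph that covers $n$ agents and has no edge containing all of them. Consider the model

$$
\psi\Big(\sum_{e\in\mathcal G}\phi_e(s,a_e)\Big),\qquad s\in[-1,1]^m.
$$

The *fractional edge cover number* $\rho^*$ is the least total of nonnegative edge weights such that the edges at each agent have total weight at least $1$.

**Corollary 11 (Continuous actions).** *If each action ranges over $[-1,1]^d$ with $d\le m$, then $W\asymp_nd+m^{1-1/\rho^*}$.*

*Proof.* The state is the only large block, and it is seen with every action. By linear programming duality, $\alpha(I)\le\rho^*\max_e\alpha(e)$ for all $\alpha\ge0$, with equality for some $\alpha$ having $\max_e\alpha(e)=1$. Hence $\gamma=\rho^*-1$. ∎

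| Coordination structure | $\rho^*$ | Width for fixed $n$ and $d$ |
|---|---|---|
| One utility per agent | $n$ | $m^{1-1/n}$ |
| Star, $n\ge3$ | $n-1$ | $m^{1-1/(n-1)}$ |
| Perfect matching, even $n\ge4$ | $n/2$ | $m^{1-2/n}$ |
| Complete graph, $n\ge3$ | $n/2$ | $m^{1-2/n}$ |
| All $k$-subsets, $k<n$ | $n/k$ | $m^{1-k/n}$ |

A perfect matching thus has the same exponent as the complete graph. Every rational exponent in $(0,1)$ occurs. The $(k-1)$-subsets of $k$ agents give the exponent $1/k$ of Syed et al. (2026).

**Corollary 12 (Discrete actions).** *If each agent has $K$ actions, then*

$$
W\asymp_n\Gamma,\qquad\Gamma=\max_{K_1,\dots,K_n\in[1,K]}\ \frac{\min\{m,\prod_jK_j\}}{\max_{e\in\mathcal G}\prod_{j\in e}K_j}.
$$

*Proof.* Regard the action sets as finite subsets of $[-1,1]$. The proof of Proposition 4 needs only $K_j$ points in block $j$. Apply it with $F$ the state and with the maximizing $K_j$ rounded up. This gives the lower bound.

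The proof of Proposition 9 applies unchanged to finite small blocks, with $d=1$. Put $c=\lfloor\Gamma\rfloor+1$ and note that $\Gamma\ge1$. If $c>m$, forward the input. Otherwise apply Lemma 10 to an admissible table $T$. Its numbers $K_j$ lie in $[1,K]$ and satisfy $m/\max_e\prod_{j\in e}K_j\ge c>\Gamma$. The definition of $\Gamma$ then forces $|T|\le\Gamma\max_e|T_e|$. So (2) holds with $r=c+n$. ∎

### 6.2 Local Windows with Global Pooling

Let the input have one real value at each site of $\{1,\dots,L\}^\nu$. Let the fields be all cubical windows of side $L-g$, where $1\le g<L$. Each window has its own encoder.

**Corollary 13.** *With constants depending only on $\nu$,*

$$
W\asymp gL^{\nu-1}+L^{\nu(1-2^{-\nu})}.
$$

*Proof.* The corner $(1,\dots,1)$ lies in only one window. Treat the sites outside that window as one block and the corner as another, and freeze the rest. Enlarge all other fields to the whole first block. Apply Proposition 4 with $F$ the first block and a sufficiently fine grid on the corner. This gives

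$$
W\ge L^\nu-(L-g)^\nu\ge gL^{\nu-1}.
$$

Since $W\le L^\nu$, the case $g>L/4$ follows.

Let $g\le L/4$. All windows contain the central cube of $m=(L-2g)^\nu\ge(L/2)^\nu$ sites. Freeze everything except this cube and the $2^\nu$ corners. No window contains two corners, so Corollary 11 with $\rho^*=2^\nu$ gives the second term of the lower bound.

For the upper bound, keep only the $2^\nu$ corner windows. They cut the input into the central cube and $3^\nu-1$ other blocks, each with at most $d=gL^{\nu-1}$ sites. If $d>m$, then $W\le L^\nu\le2^\nu d$. Otherwise pad those blocks to dimension $d$. The corner windows cover them, so Corollary 11 applies with $\rho^*\le2^\nu$. ∎

For sequences the width is $\Theta(g+\sqrt L)$, and for images it is $\Theta(gL+L^{3/2})$. Shortening the side of a full image window by one pixel raises the width from $1$ to order $L^{3/2}$.

## 7 Discussion and Speculations

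### 7.1 Escaping the Bound

A decoder that receives the state directly needs only the actions from the pooling layer. Our results therefore do not describe state-conditioned mixers such as QMIX (Rashid et al., 2018). Giving the decoder the actions is much less useful. The collisions behind the term $m^\theta$ already agree on every small block, so that bound survives.

### 7.2 The Role of the Target

An encoder that serves all targets at once must be injective, and so needs at least as many channels as there are input coordinates. In our construction the target enters only through the resolution $\eta$ and the maps $g_{i,S}$. We would therefore expect a narrow pooled representation to transfer poorly between some tasks, even when it can be retrained for each one.

### 7.3 What Remains Open

Our constants grow exponentially with the number of blocks, and Theorem 2 does not determine the true dependence on that number. For three or more block sizes, monotonicity gives bounds that need not match. The upper bound also does not cover encoders constrained to share weights, and it gives no control on network size or numerical precision.

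## 8 Summary

We determined the universal width of every pooled network on blocks of two sizes, up to a factor depending only on the number of blocks. Mixed differences and the Borsuk–Ulam theorem force harmful collisions when the width is below this order. At this order, an encoder can either locate the input or interpolate the target on a short list. For coordination hypergraphs the resulting exponent is $1-1/\rho^*$, and for local windows the same theorem gives the order of the width at every window size.
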